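# The Dimension Needed to Encode Cliques as Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of positive samples in $\mathbf R^d$ is exclusive if the smallest axis-parallel hyper-rectangle around it contains no negative sample. Kudo and Shimbo represented the vertices of any $n$-vertex graph by positive samples in $\mathbf R^{n-1}$ so that the exclusive sets are exactly the cliques. This paper asks how many dimensions such a representation needs. For every $n\ge44$, the worst-case answer is exactly $\lfloor (n+1)/3\rfloor$, and a representation in that dimension can be found in polynomial time. For almost all graphs, the answer lies between constant multiples of $\log^3n/\log\log n$ and $\log^3 n$.

## 1. Introduction

A class of patterns can be described by hyper-rectangles that contain its own training samples and avoid all others. The maximal sets of samples that fit into one such hyper-rectangle are called *subclasses*. Kudo and Shimbo [1] proved that listing them is NP-hard by a transformation from CLIQUE. Their transformation preserves the whole family of cliques: each vertex becomes one positive sample, the cliques become the exclusive sets, and the maximal cliques become the subclasses. We call such an instance a *realization* of the graph. Theirs uses $n-1$ features for $n$ vertices.

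How many features are really needed? Let $\delta(G)$ be the least dimension of a realization of $G$. We prove the following.

- For $n\ge44$, the maximum of $\delta(G)$ over $n$-vertex graphs is $\lfloor(n+1)/3\rfloor$.
- For all $n$ and $0\le\nu\le n/2$, the maximum over $n$-vertex graphs whose complement has matching number $\nu$ is $\min\{\nu,(n-\nu)/2\}$, up to an additive 3.
- For almost all graphs, $\delta(G)$ is $\log^3n$ up to a factor $O(\log\log n)$.

We know of no earlier study of $\delta$, and of no general upper bound below $n-1$. Finding a largest exclusive set was later studied as the maximum box problem [2]. The reduction in reference (3) uses dimension $2k$ to test for a clique of size $k$, but it makes $k$ copies of each vertex and is not a realization. The exclusive pairs form the mutual neighborhood graph [4], whose planar case is discussed in reference (5). Our first result is a counterpart of Roberts' theorem [6] that the largest boxicity of an $n$-vertex graph is $\lfloor n/2\rfloor$.

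The main new ingredient is the construction for the worst-case upper bound. The worst-case lower bound combines two known ideas: the embedding of a complex by exponential coordinates [8,9], and the van Kampen–Flores obstruction [10]. For random graphs, the closest work concerns the order dimension of the 1-sets versus the $k$-sets of an $n$-set. When $k=\log n$, it is $O(\log^3n)$ by Füredi and Kahn [11] and $\Omega(\log^3n/\log\log n)$ by Kierstead [12]. The former argument carries over directly. The latter bound does not, because our $k$-sets must be cliques.

## 2. Preparation

**2.1. Samples and directions.** An instance is a triple $(S^+,S^-,d)$, where $S^+$ and $S^-$ are finite subsets of $\mathbf R^d$. For $P\subseteq S^+$, $\mathrm{Rect}(P)$ is the smallest closed axis-parallel hyper-rectangle containing $P$, and $\mathrm{Rect}(\emptyset)=\emptyset$. The set $P$ is *exclusive* if $\mathrm{Rect}(P)\cap S^-=\emptyset$.

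A *direction* is one of the $2d$ linear functions $\mathbf x\mapsto\pm x_i$. It is *positive* or *negative* according to its sign. The directions $\sigma$ and $-\sigma$ are *opposite*.

**2.2. Graphs.** Throughout, $G=(V,E)$ has $n$ vertices, $H$ is its complement, and $\nu$ is the size of a maximum matching of $H$. A *clique* is always a clique of $G$; the empty set and singletons count as cliques. A set of vertices pairwise adjacent in $H$ is called *$H$-complete*. We write $\log$ for the logarithm to base 2.

**2.3. Known facts.** We use Hall's theorem, the Chernoff–Hoeffding bounds, and the Borsuk–Ulam theorem [10] in the following form: if $t<m$, every continuous odd map from the unit sphere of $\mathbf R^m$ to $\mathbf R^t$ has a zero.

## 3. Realization Problem

**REALIZATION**
INSTANCE: A graph $G=(V,E)$ and a positive integer $d$.
QUESTION: Are there distinct points $\mathbf x_v\in\mathbf R^d$ $(v\in V)$ and a finite set $S^-$ such that $\{\mathbf x_v:v\in P\}$ is exclusive exactly when $P$ is a clique?

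Thus $\delta(G)$ is the least $d$ for which the answer is "yes". We write $\mathrm{Rect}(P)$ for $\mathrm{Rect}(\{\mathbf x_v:v\in P\})$ and $\sigma(v)$ for $\sigma(\mathbf x_v)$.

For example, $S^+=\{(1,0),(0,1),(-1,0),(0,-1)\}$ and $S^-=\{(1,1),(-1,-1)\}$ realize the 4-cycle. One dimension is not enough, since on a line any two neighbors of the leftmost vertex are adjacent. Hence the formula $\lfloor(n+1)/3\rfloor$ fails for $n=4$, and some restriction on $n$ is necessary.

**Lemma 3.1.** *We have $\delta(G)\le d$ if and only if there are points $\mathbf x_v\in\mathbf R^d$, not necessarily distinct, with the following property.*

(R1) *For every edge $uv$ of $H$, some $\mathbf y_{uv}\in\mathrm{Rect}(\{u,v\})$ lies outside $\mathrm{Rect}(K)$ for all cliques $K$.*

*Such points also have the following property.*

(R2) *For every edge $uv$ of $H$ and every nonempty clique $K$, some direction $\sigma$ satisfies $\max\{\sigma(u),\sigma(v)\}>\max_{w\in K}\sigma(w)$.*

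*Proof.* A realization clearly satisfies (R1). Conversely, let $S^-$ consist of the points $\mathbf y_{uv}$. Then the cliques are exclusive and no other set is. To make the positive samples distinct, write each coordinate of $\mathbf y_{uv}$ as a convex combination of the corresponding coordinates of $\mathbf x_u$ and $\mathbf x_v$. Perturb the positive samples, keeping these coefficients. A small perturbation preserves (R1), because the rectangles are closed and finite in number.

If (R2) failed, then $\mathrm{Rect}(\{u,v\})\subseteq\mathrm{Rect}(K)$, contrary to (R1). □

## 4. Outline of Proof

Section 5 gives the upper bounds. We first treat the $2d$ directions as if they were independent. A device called a *chain* handles $r$ disjoint edges of $H$ and one further vertex with $r+1$ directions. We then fit two directions into each coordinate. This needs care, because a single point $\mathbf y_{uv}$ cannot be placed at both ends of a coordinate. Lemma 5.2 gives conditions under which the fitting succeeds, and the structure of a maximum matching lets us meet them.

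Section 6 gives the lower bounds. When $3\mid n$, our extremal graph is the Moon–Moser graph [7], whose complement consists of disjoint triangles. Comparing its $3^{n/3}$ maximal cliques with the at most $n^{2d}$ rectangles gives only $d=\Omega(n/\log n)$, so we use a topological argument. Section 7 treats random graphs.

## 5. Upper Bounds

In this section, "adjacent", "neighbor" and "isolated" refer to $H$.

**5.1. Lists.** We give each direction $\sigma$ a list $L(\sigma)$ of distinct vertices, with $L(\sigma)$ and $L(-\sigma)$ disjoint. If $v$ is the $k$-th entry of $L(\sigma)$, we set $\sigma(v)=n+1-k$. If $v$ is in neither of the two lists, that coordinate of $\mathbf x_v$ is 0.

Given a clique $K$, we say that $\sigma$ *exposes* $v$ if $v$ occurs in $L(\sigma)$ and $K$ contains neither $v$ nor an earlier entry. In that case $\sigma(v)>\sigma(w)$ for all $w\in K$.

A set $C$ of directions *settles* an edge $uv$ of $H$ if, for every clique $K$, some member of $C$ exposes $u$ or $v$. It is *consistent* if it contains no two opposite directions.

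**Lemma 5.1.** *If every edge of $H$ is settled by a consistent set, then $\delta(G)\le d$.*

*Proof.* Let a consistent set $C$ settle $uv$. Set $\sigma(\mathbf y_{uv})=\max\{\sigma(u),\sigma(v)\}$ for $\sigma\in C$, and copy the other coordinates from $\mathbf x_u$. This point satisfies (R1). □

**5.2. Chains.** A *chain* of length $r\ge0$ consists of:

- distinct directions $\sigma_0,\dots,\sigma_r$ of one sign, called the sign of the chain;
- disjoint edges $z_1a_1,\dots,z_ra_r$ of $H$;
- optionally, one further vertex $s$, its *terminal*.

We call $\sigma_0$ the *initial direction*, the $a_t$ the *heads*, and the $z_t$ the *inner vertices*. The *rows* of the chain are

$$\mathrm{row}(\sigma_0)=(z_1,\dots,z_r,s),\qquad \mathrm{row}(\sigma_t)=(a_t,z_{t+1},\dots,z_r,s)\quad(1\le t\le r).$$

Put $F(\sigma_0)=\{s\}$ and $F(\sigma_t)=\{a_t,s\}$. If there is no terminal, $s$ is omitted throughout. A direction in no chain has an empty row and an empty $F$.

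Two chains are *twins* if they have the same length, have no terminals, and their $t$-th directions are opposite for every $t$.

**Lemma 5.2.** *Let $V$ be partitioned into the vertex sets of some chains, $c$ sets that are $H$-complete, and a set $R$. Suppose that the chains use directions of $\mathbf R^d$, none of them twice, and that the following hold.*

(L1) *Two chains that are not twins share at most one coordinate.*

(L2) *For every $\sigma$, no edge of $H$ joins $F(\sigma)$ to $F(-\sigma)$.*

(L3) *Every neighbor of a vertex of $R$ is an inner vertex. Moreover, either all vertices of $R$ are isolated, or each of the $d$ coordinates carries an initial direction.*

*Then $\delta(G)\le d+2c$.*

*Proof.* We first define the lists. For an inner vertex $z_t$ of a chain, let $B_t$ be the set of its neighbors that lie in $R$ or in a chain of the opposite sign, and that do not occur in $\mathrm{row}(-\sigma_t)$. With $B_t$ in any order, put

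$$L(\sigma_0)=\mathrm{row}(\sigma_0),\qquad L(\sigma_t)=(a_t,B_t,z_{t+1},\dots,z_r,s).$$

Each $H$-complete set receives two new coordinates. Their positive directions list the set in some order and in the reverse order. All remaining lists are empty.

Opposite lists are disjoint. Indeed, their rows belong to different chains, and each inserted set $B_t$ avoids the opposite row. Two inserted sets in opposite directions can meet only in a non-isolated vertex of $R$, and (L3) excludes this.

Next, we give each $v\notin R$ a consistent set $C(v)$ with the following property:

$(*)$ For every clique $K$ with $v\notin K$, some member of $C(v)$ exposes $v$.

For a vertex of an $H$-complete set, take the two directions that list the set. They satisfy $(*)$ because $K$ meets the set at most once. For the vertices of a chain, take

$$C(a_t)=\{\sigma_t\},\qquad C(z_t)=\{\sigma_0,\dots,\sigma_{t-1}\},\qquad C(s)=\{\sigma_0,\dots,\sigma_r\}.$$

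For $a_t$, $(*)$ is clear. For $z_t$, let $h$ be the largest index below $t$ with $z_h\in K$, and let $h=0$ if there is none. Then $K$ avoids $z_{h+1},\dots,z_t$. If $h>0$, it also avoids $a_h$ and $B_h$, which are neighbors of $z_h$. So $\sigma_h$ exposes $z_t$. The same argument, with $t=r+1$, applies to $s$.

We also have the following.

$(**)$ If $v\in B_t$, the consistent set $\{\sigma_0,\dots,\sigma_t\}$ settles $z_tv$.

When $z_t\notin K$, this follows from $(*)$. When $z_t\in K$, the clique avoids $a_t$ and $B_t$, so $\sigma_t$ exposes $v$.

Now let $uv$ be an edge of $H$. If $v\in R$, then $u$ is an inner vertex $z_t$ and $v\in B_t$, so $(**)$ applies. Let $u,v\notin R$. No clique contains both, so $C(u)\cup C(v)$ settles $uv$, and we are done if this set is consistent.

Otherwise $u$ and $v$ lie in chains $\alpha$ and $\beta$ of opposite signs, and some $\sigma\in C(u)$ has $-\sigma\in C(v)$. If neither vertex were inner, we would have $u\in F(\sigma)$ and $v\in F(-\sigma)$, contrary to (L2). So we may assume that $u=z_t$, and then $\sigma=\sigma_h$ with $h<t$. There are two cases.

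- If $\alpha$ and $\beta$ are not twins, (L1) shows that $-\sigma_t$ does not belong to $\beta$.
- If they are twins, mark the vertices of $\beta$ by primes. Either $v=a'_h$, or $v=z'_l$ for some $l$. In the latter case we may assume $l\le t$, by exchanging $u$ and $v$. The row of $-\sigma_t$ is $(a'_t,z'_{t+1},\dots,z'_r)$.

In both cases $v$ does not occur in $\mathrm{row}(-\sigma_t)$. Hence $v\in B_t$, and $(**)$ applies. Lemma 5.1 completes the proof. □

**5.3. Two arrangements of chains.** Fix a maximum matching $M$ of $H$, and let $W$ be the set of unmatched vertices. No two vertices of $W$ are adjacent.

**Lemma 5.3.** *Let $n_0$ be the number of non-isolated vertices. Then*

$$\delta(G)\le (n_0-\nu)/2+3. \tag{1}$$

*If the ends of some $q$ edges of $M$ form an $H$-complete set, then*

$$\delta(G)\le (n_0-\nu-q)/2+5. \tag{2}$$

*Proof.* Put the isolated vertices in $R$. Make each of the other $n_0-2\nu$ vertices of $W$ the terminal of a chain of length 0, and place these chains two to a coordinate. This uses at most $(n_0-2\nu+1)/2$ coordinates.

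As long as possible, remove from $M$ two edges $za$ and $z'a'$ with $a$ and $a'$ non-adjacent. If $p$ pairs are removed, arrange them as twins of length $p$, with the non-adjacent ends of the $t$-th pair as the $t$-th heads. This uses $p+1$ coordinates.

The ends of the remaining edges form an $H$-complete set. If it is nonempty, it costs two coordinates, and $p\le(\nu-1)/2$. Otherwise $p=\nu/2$. Conditions (L1)–(L3) hold, and in both cases the total is at most the bound in (1).

For (2), first set aside the given $H$-complete set at a cost of two coordinates. Then treat the other $\nu-q$ edges and $W$ as above. □

For the second arrangement we look more closely at $M$. Suppose that both ends of an edge of $M$ have neighbors in $W$. As there is no augmenting path, each end has exactly one such neighbor, and it is the same vertex for both. We call it the *apex* of the edge. Thus every edge of $M$ has an end with no neighbor in $W$ other than a possible apex. Fix one such end and call it *quiet*.

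A matched vertex is *light* if it has at most one neighbor in $W$. Two edges of $M$ form a *good pair* if they can be written as $za$ and $z'a'$ with $a,a'$ light and non-adjacent.

**Lemma 5.4.** *Let $p$ disjoint good pairs be chosen in $M$, and call the other edges of $M$ single. Let $g\ge4$ be an integer such that*

(a) *there are fewer than $g$ single edges, or there are exactly $g$ and no vertex is the apex of all of them;*

(b) *either $p=0$, or else $p\le5$, $g\ge10$ and $|W|\le g$.*

*Then $\delta(G)\le g+p$.*

*Proof.* Let $T$ be the set of apexes if $p=0$, and let $T=W$ otherwise. In both cases $|T|\le g$. Put $R=W\setminus T$. We build $\lfloor g/2\rfloor$ positive and $\lceil g/2\rceil$ negative chains, with the vertices of $T$ as terminals of different chains.

Choose a sign-reversing map $f$ on the chains such that $f(f(\alpha))\ne\alpha$ for all $\alpha$. For example, let $f$ be a 4-cycle on two positive and two negative chains, and send every other chain to a member of that cycle of the opposite sign. The $g$ unordered pairs $\{\alpha,f(\alpha)\}$ are distinct. Allot one coordinate to each of them, and let it carry the initial direction of $\alpha$.

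Assign the single edges injectively to chains, so that no edge is assigned to the chain whose terminal is its apex. Hall's condition holds: each edge forbids at most one chain, and by (a) no chain is forbidden by $g$ edges. If $e$ is assigned to $\alpha$, append $e$ to the chain $f(\alpha)$. Its head is its quiet end, and its direction is opposite to the initial direction of $\alpha$. The terminal of $\alpha$ is adjacent neither to this head nor to the terminal of $f(\alpha)$. So (L2) holds in these $g$ coordinates.

Now treat the good pairs $za,z'a'$ one at a time. Choose a positive chain $\alpha$ with no terminal adjacent to $a'$, and a negative chain $\beta$ with no terminal adjacent to $a$. Since $a$ and $a'$ are light and $g\ge10$, the number of choices is at least

$$(\lfloor g/2\rfloor-1)(\lceil g/2\rceil-1)\ge g+6.$$

At most $g+4$ pairs of chains have already been allotted a coordinate, so we can choose $\{\alpha,\beta\}$ different from all of them. Allot it a new coordinate. Using the two directions of this coordinate, append $za$ to $\alpha$ with head $a$, and $z'a'$ to $\beta$ with head $a'$. Again (L2) holds.

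Condition (L1) holds by construction. If $p>0$, then $R$ is empty. If $p=0$, every coordinate carries an initial direction. In that case all heads are quiet and $R$ contains no apex, so all neighbors of $R$ are inner vertices. Thus (L3) holds, and Lemma 5.2 applies with $c=0$. □

**Theorem 5.5.** *Every graph satisfies $\delta(G)\le\min\{\nu,(n-\nu)/2\}+3$. If $n\ge44$, then $\delta(G)\le\lfloor(n+1)/3\rfloor$. Realizations meeting these bounds can be found in polynomial time.*

*Proof.* The first bound follows from (1) and, when $\nu\ge1$, from Lemma 5.4 with $p=0$ and $g=\nu+3$.

For the second bound, put $D=\lfloor(n+1)/3\rfloor$. Then $D\ge15$ and $n\le3D+1$. If $\nu\ge D+6$, then (1) gives $\delta(G)\le D+\frac12$, which suffices. So assume $\nu\le D+5$.

Suppose that $M$ is empty or that one vertex is the apex of all its edges. Then at most one vertex of $W$ is non-isolated, and (1) gives

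$$\delta(G)\le(\nu+1)/2+3\le(D+12)/2\le D.$$

Otherwise, choose a set $M_0$ of one or two edges of $M$ with no common apex. If $\nu\le D$, apply Lemma 5.4 with $p=0$ and $g=D$.

It remains to treat $\nu=D+p$ with $1\le p\le5$. Choose disjoint good pairs greedily from $M\setminus M_0$, stopping if $p$ pairs are found.

Suppose that $p$ pairs are found, and put $g=D-p\ge10$. There are exactly $g$ single edges, and they include $M_0$. Also $|W|\le D+1-2p\le g$. Lemma 5.4 gives $\delta(G)\le D$.

Suppose that the process ends with fewer than $p$ pairs. At most one remaining edge of $M\setminus M_0$ has an end that is not light. To see this, let $za$ and $z'a'$ be two such edges, with $z$ and $z'$ not light. Then $a$ and $a'$ have no neighbors in $W$, while $z$ and $z'$ have distinct neighbors $w,w'\in W$. If $a$ and $a'$ were adjacent, then $w,z,a,a',z',w'$ would be an augmenting path. So the two edges form a good pair, a contradiction.

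Hence at least $\nu-2-2(p-1)-1=D-p-1$ remaining edges have two light ends. No two of them form a good pair, so their ends form an $H$-complete set. By (2),

$$\delta(G)\le\frac{(3D+1)-(D+p)-(D-p-1)}2+5=\frac{D+12}2\le D.$$

All steps are greedy choices or matching computations, and the proof of Lemma 5.2 names the set that settles each edge. The points $\mathbf x_v$ are integral, and each coordinate of $\mathbf y_{uv}$ is copied from $\mathbf x_u$ or $\mathbf x_v$. So in Lemma 3.1 any perturbation smaller than $1/2$ in each coordinate is allowed. The construction therefore takes polynomial time. □

## 6. Lower Bounds

**Theorem 6.1.** *Let $H$ be a disjoint union of $k_3$ triangles, $k_2$ edges and any number of isolated vertices. Then $\delta(G)\ge k_3+k_2/2$.*

*Proof.* Deleting vertices cannot increase $\delta$, so we delete the isolated ones. Suppose that $G$ has a realization with $2d<2k_3+k_2$.

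Put $\lambda=2d+1$. For each vertex $v$, define a vector $\mathbf p_v\in\mathbf R^{2d}$, indexed by the directions, by

$$\mathbf p_v(\sigma)=\lambda^{|\{w:\ \sigma(w)<\sigma(v)\}|}.$$

Let $U$ be the space of vectors $\xi\in\mathbf R^V$ whose sum on each component of $H$ is zero. Its dimension is $2k_3+k_2$. For $\xi\in U$, define $c(\xi)\in\mathbf R^V$ as follows. On each triangle, subtract the median of the three entries from each of them. On each two-vertex component, leave the entries unchanged.

The map $c$ is continuous and odd, and it vanishes only at 0. On each component, $c(\xi)$ has at most one positive entry and at most one negative entry.

By the Borsuk–Ulam theorem, some unit vector $\xi\in U$ satisfies $\sum_vc_v\mathbf p_v=0$, where $c=c(\xi)$. Let $A=\{v:c_v>0\}$ and $B=\{v:c_v<0\}$. These are disjoint cliques, and

$$\sum_{w\in A}c_w\mathbf p_w=\sum_{v\in B}|c_v|\,\mathbf p_v. \tag{3}$$

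Both are nonempty, since all entries of the $\mathbf p_v$ are positive. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $\sum_Ac_w\le\sum_B|c_v|$.

Consider the linear function

$$\varphi(\mathbf p)=\sum_\sigma\frac{\mathbf p(\sigma)}{\max_{w\in A}\mathbf p_w(\sigma)}.$$

For $w\in A$, we have $\varphi(\mathbf p_w)\le2d$.

Let $v\in B$. Its component contains a vertex $u\ne v$ such that $A\cup\{u\}$ is a clique: take the member of $A$ in that component if there is one, and any other vertex of the component if not. By (R2) for $uv$ and $A\cup\{u\}$, some direction has $\sigma(v)>\sigma(w)$ for all $w\in A$. Hence $\varphi(\mathbf p_v)\ge\lambda$.

Applying $\varphi$ to (3) gives $2d\sum_Ac_w\ge(2d+1)\sum_B|c_v|$, a contradiction. □

**Theorem 6.2.** *For $n\ge44$,*

$$\max_{|V|=n}\delta(G)=\left\lfloor\frac{n+1}3\right\rfloor .$$

*For every $n$ and $0\le\nu\le n/2$, the maximum over $n$-vertex graphs whose complement has matching number $\nu$ lies between $\min\{\nu,(n-\nu)/2\}$ and this number plus 3.*

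*Proof.* The upper bounds are Theorem 5.5, and the lower bounds follow from Theorem 6.1. For the first statement, take $k_3=\lfloor n/3\rfloor$, with $k_2=1$ if $n\equiv2\pmod3$ and $k_2=0$ otherwise. For the second, take $(k_3,k_2)=(\nu,0)$ if $\nu\le n/3$, and $(k_3,k_2)=(n-2\nu,\,3\nu-n)$ otherwise. □

## 7. Dimension of Almost All Graphs

In this section, "adjacent" and "neighbor" refer to $G$.

**Theorem 7.1.** *There are constants $c_1,c_2>0$ such that a uniformly random graph $G$ on $n$ labeled vertices satisfies, with probability tending to 1,*

$$c_1\frac{\log^3n}{\log\log n}\le\delta(G)\le c_2\log^3n .$$

*Proof.* Let $n$ be large, and put

$$\ell=\log n,\qquad k=\lfloor\ell/10\rfloor,\qquad b=\lfloor\ell/(60\log\ell)\rfloor.$$

The following hold with probability tending to 1.

(P1) Every clique has at most $2\ell$ vertices.

(P2) Every set of at most $k$ vertices has at least $n^{0.9}/2$ common neighbors.

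(P3) Between any two disjoint sets of size at least $\ell^2$, the edge density is at least $1/3$.

Here (P1) is the usual first moment bound, and (P2) follows from Chernoff's bound and a union bound. For (P3), by averaging it suffices to consider sets of size $m=\lceil\ell^2\rceil$. The failure probability is then at most $n^{2m}e^{-m^2/18}=o(1)$.

We need one consequence of (P3).

(P4) The union of any $2k$ sets, each of size at least $n^{0.4}$, contains a clique meeting all of them.

To see this, pass to disjoint subsets of size $\lfloor n^{0.4}/(2k)\rfloor$. From the first, choose a vertex adjacent to at least a third of each of the others. Shrink the others to its neighbors, and repeat. Each current set has size at least $3^{-2k}\lfloor n^{0.4}/(2k)\rfloor>2k\ell^2$. By (P3), each other set rules out fewer than $\ell^2$ candidates, so every choice is possible.

*Upper bound.* As in reference (11), give the $d$ positive directions independent random orderings of $V$ as their lists. For a clique $K$ and $v\notin K$, each list exposes $v$ with probability $1/(|K|+1)\ge1/(2\ell+1)$. There are at most $(n+1)^{2\ell+1}$ such pairs $(v,K)$. So if $d>(2\ell+1)^2\ln(n+1)$, some choice of lists exposes $v$ for every pair. The set of positive directions then settles every edge of $H$, and Lemma 5.1 applies.

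*Lower bound.* Suppose that $G$ has a realization with $t=2d\le k^2b/32$. Break ties so that each direction orders $V$ linearly. We say that $w$ *covers* $v$ in $\sigma$ if $w=v$ or $w$ is above $v$ in this order. We shall find two non-adjacent vertices, each of which is covered in every direction by some member of a single clique. This contradicts (R2), and so proves $\delta(G)>k^2b/64$.

For a clique $K_0$ of size $k$ and a common neighbor $v$ of $K_0$, let $\Sigma(v)$ be the set of directions in which $v$ is above all of $K_0$. Each clique of size $k+1$ gives $k+1$ such pairs $(K_0,v)$, and their values $|\Sigma(v)|$ add up to $t$. Hence we can fix $K_0$ so that the mean of $|\Sigma(v)|$ over its common neighbors is at most $t/k$. Let $U_0$ be the set of common neighbors with $|\Sigma(v)|\le2t/k$. By (P2) and Markov's inequality, $|U_0|\ge n^{0.9}/4$.

In $k$ rounds we construct sets $U_0\supseteq U_1\supseteq\dots\supseteq U_k$ and shrink the sets $\Sigma(v)$. In round $i$, choose for each $v\in U_{i-1}$ a subset $T(v)\subseteq\Sigma(v)$ of size $\min\{b,|\Sigma(v)|\}$. Group the vertices according to $T(v)$. (Counting small subsets in this way is borrowed from the study of cover-free families [13].) There are at most $(t+1)^b\le\ell^{3b}\le n^{0.05}$ groups. Discard the groups with fewer than $n^{0.5}$ vertices, losing at most $n^{0.55}$ vertices.

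Let $X$ be a remaining group, with common set $T$. If $T$ is empty, keep every $v\in X$ and put $X_i(v)=X$.

Otherwise, let $\theta(v,w)$ be the fraction of directions in $T$ in which $w$ covers $v$. Its mean over $X\times X$ is at least $1/2$. So for at least a third of the $v\in X$, its mean over $w\in X$ is at least $1/4$. Keep these $v$. For each of them, at least a seventh of the $w\in X$ have $\theta(v,w)\ge1/8$. Since $T$ has at most $2^b\le n^{0.05}$ subsets, there are $T'\subseteq T$ and $X_i(v)\subseteq X$ with

$$|T'|\ge|T|/8,\qquad |X_i(v)|\ge n^{0.45}/7\ge n^{0.4},$$

such that every member of $X_i(v)$ covers $v$ in every direction of $T'$. Delete $T'$ from $\Sigma(v)$.

Let $U_i$ be the set of kept vertices. By induction,

$$|U_i|\ge(|U_{i-1}|-n^{0.55})/3\ge|U_{i-1}|/4\ge4^{-i}|U_0|\ge n^{0.7}/4 .$$

For a kept vertex $v$, a round reduces $|\Sigma(v)|$ by at least $b/8$ while $|\Sigma(v)|\ge b$. After that, it multiplies $|\Sigma(v)|$ by at most $7/8$. Therefore $\Sigma(v)$ is empty after at most

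$$16t/(kb)+8\ln b+2\le k/2+8\ln b+2\le k$$

rounds.

By (P1), $U_k$ contains two non-adjacent vertices $u$ and $v$. By (P4), some clique $K_1\subseteq U_0$ meets all the sets $X_i(u)$ and $X_i(v)$. Since $U_0$ consists of common neighbors of $K_0$, the set $K_0\cup K_1$ is a clique. In each direction outside the original $\Sigma(v)$, a member of $K_0$ covers $v$. Every other direction was deleted in some round, so in it a member of $K_1$ covers $v$. The same holds for $u$, which is the required contradiction. □

## 8. Conclusion

We determined how many features are needed for the exclusive sets of $n$ samples to reproduce the cliques of an arbitrary graph. For $n\ge44$ the number is $\lfloor(n+1)/3\rfloor$, about a third of that used in reference (1), while almost all graphs need only polylogarithmically many. The lower bounds concern realizations, and they do not restrict other kinds of reduction from CLIQUE.

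We have not tried to minimize the threshold 44, and the factor $\log\log n$ in Theorem 7.1 remains open. It would also be interesting to know the worst-case dimension when minimal non-exclusive sets of size three may be prescribed as well.

## REFERENCES

1) M. Kudo and M. Shimbo, Computational complexity of subclass problems. *Bulletin of the Faculty of Engineering, Hokkaido University*, No. 167, 1994.
2) J. Eckstein, P. L. Hammer, Y. Liu, M. Nediak and B. Simeone, The maximum box problem and its application to data analysis. *Computational Optimization and Applications*, Vol. 23, pp. 285–298, 2002.
3) P. Giannopoulos, C. Knauer, M. Wahlström and D. Werner, Hardness of discrepancy computation and epsilon-net verification in high dimension. arXiv:1103.4503, 2011.
4) M. Ichino and J. Sklansky, The relative neighborhood graph for mixed feature variables. *Pattern Recognition*, Vol. 18, pp. 161–167, 1985.
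5) B. Aronov, M. Dulieu and F. Hurtado, Witness rectangle graphs. arXiv:1108.2058, 2011.
6) F. S. Roberts, On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, Academic Press, pp. 301–310, 1969.
7) J. W. Moon and L. Moser, On cliques in graphs. *Israel Journal of Mathematics*, Vol. 3, pp. 23–28, 1965.
8) D. Bayer, I. Peeva and B. Sturmfels, Monomial resolutions. *Mathematical Research Letters*, Vol. 5, pp. 31–46, 1998.
9) P. Ossona de Mendez, Geometric realization of simplicial complexes. In *Graph Drawing*, Lecture Notes in Computer Science, Vol. 1731, pp. 323–332, 1999.
10) J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
11) Z. Füredi and J. Kahn, On the dimensions of ordered sets of bounded degree. *Order*, Vol. 3, pp. 15–20, 1986.
12) H. A. Kierstead, On the order dimension of 1-sets versus $k$-sets. *Journal of Combinatorial Theory, Series A*, Vol. 73, pp. 219–228, 1996.
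13) Z. Füredi, On $r$-cover-free families. *Journal of Combinatorial Theory, Series A*, Vol. 73, pp. 172–173, 1996.
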